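\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\dH}{d_{\mathbb H}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}

\title{When Local Regression Needs Negative Curvature:\\
A Square-Root Law in the Plane and a Separation in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperbolic representations can be used to choose the peers of a local
regression. Whether hyperbolic distance then achieves anything that Euclidean
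distance cannot is a question about risk, and distortion bounds do not settle
it. We answer it for nearest-neighbour varying-coefficient regression on
arbitrary finite designs. In the hyperbolic plane, whenever the
bias--variance bound of the hyperbolic fit is $\epsilon$, Euclidean
neighbours in the Poincar\'e disk have risk $O(\sqrt\epsilon)$. The constant
is free of the diameter of the design and depends only logarithmically on its
smallest spacing. No fixed map into any Euclidean space improves the exponent.
For separated designs, the Poincar\'e fit is consistent on strictly more
problems than the hyperbolic fit, whereas the tangent-plane fit can fail.
Coordinates on a line, learned without the responses, reduce the square-root
loss to a factor $\log^2n$. The answer changes in dimension three. There we
construct designs on which the hyperbolic fit converges at a polynomial rate,
but every response-free Euclidean representation of dimension up to
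$c\log n/\log\log n$ has error bounded away from zero, for all nonincreasing
kernels. Three is thus the first dimension in which negative curvature can be
indispensable for local regression.
\end{abstract}

\section{Introduction}

A local regression estimates each observation's coefficients from a group of
peers. When the observations are species in a taxonomy, firms in a supply
network, or countries with similar economies, the peers are usually found by
placing the observations in a metric space. The analyst must then choose the
space, and would like to know how much accuracy depends on that choice.

Hyperbolic space is a popular choice for hierarchical data because it holds
trees with little distortion \cite{sarkar,nickel,sala}. Y\"uzba\c{s}\i{} and
K\"u\c{c}\"ukarslan Y\"uzba\c{s}\i{} \cite{lhwr} use it to index the
varying-coefficient model \cite{hastie}
\begin{equation}
 Y_i=x_i^\top\beta_i+\varepsilon_i,\qquad \beta_i=\beta(z_i)\in\R^p,
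 \qquad i=1,\ldots,n,
 \label{eq:model}
\end{equation}
where $z_i$ is a hyperbolic location. Their Lorentz hyperbolic weighted
regression (LHWR), implemented in the hyperbolic plane, weights observations by
geodesic distance. They compare it numerically with Poincar\'e-E, which uses
Euclidean distance in the Poincar\'e disk, and with Tangent-E, which uses
Euclidean distance in one tangent plane. Their theory treats shrinking
neighbourhoods, where the rates are the Euclidean ones. They point out that
their volume-growth and distortion results do not order the methods by
regression risk.

This article supplies such an ordering, for neighbourhoods of any size. In the
plane, replacing LHWR by Poincar\'e-E costs at most a square root of the
LHWR error bound, although distances may be distorted without limit. Tangent-E
has no such guarantee. In three or more dimensions, no low-dimensional
Euclidean representation has one either, even if it is computed from the whole
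design.

Earlier comparisons of the two geometries concern metric distortion
\cite{sala,kratsios} or the dimension needed to represent a graph by
intersecting balls \cite{sphericity}. The closest statistical result known to
us is that of Rawal and Vishwanath \cite{rawal}. They show that a bounded
Euclidean embedding of a tree forces exponentially large Lipschitz constants
on predictors, and they derive a sample-complexity separation. A
nearest-neighbour fit has no Lipschitz constraint, and our planar results show
that trees give it no comparable separation. Euclidean baselines have also been
found competitive in experiments on graph learning \cite{katsman}. The theory
of universal consistency \cite{stone,collins,gyorfi} fixes one metric and one
distribution. Here two metrics are compared at the same sample size, uniformly
over designs. The proofs borrow several ideas from computational geometry,
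which are credited where they enter.

Sections~\ref{sec:peers} and~\ref{sec:risk} define the competing
neighbourhoods and their risk. Section~\ref{sec:theory} states the results,
and Sections~\ref{sec:choice} and~\ref{sec:discussion} discuss their use and
limits. Appendices~\ref{app:risk}--\ref{app:three} contain the proofs.

\section{From Coordinates to Peer Groups}
\label{sec:peers}

\subsection{The hyperbolic design}

We work with $\HH^d=\{z\in\R^{1+d}:\langle z,z\rangle_L=-1,\ z_0>0\}$, where
$\langle z,w\rangle_L=-z_0w_0+\sum_{a\geq1}z_aw_a$ and
$\cosh\dH(z,w)=-\langle z,w\rangle_L$. Any other constant negative curvature
reduces to this one by rescaling distance, which preserves the order of
neighbours. A \emph{design} is an arbitrary list of $n\geq\max(2,p)$ distinct
points of $\HH^d$. Its spacing is summarized by
\begin{equation*}
 \Lambda=1+\log_+\frac1{\min_{i\ne j}\dH(z_i,z_j)}.
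\end{equation*}
A design is \emph{separated} if all its distances are at least one, so that
$\Lambda=1$. Independent samples from uniformly bounded densities have
$\Lambda=O_p(\log n)$, however large their support.

For a metric $\delta$ on the observations, let $N_k^\delta(i)$ consist of the
$k$ indices nearest to $i$. It includes $i$, and ties are broken by index. A
\emph{weight matrix} $W=(w_{ij})$ has nonnegative entries and unit row sums.
The matrix $W_k^\delta$ gives weight $1/k$ to each $j\in N_k^\delta(i)$. It
corresponds to the boxcar kernel with an adaptive bandwidth.

\subsection{Euclidean substitutes}

A \emph{chart} is any injective map $\phi:\HH^2\to\R^D$ chosen before the
design. It need not be continuous. The Poincar\'e chart is
$z\mapsto(z_1,z_2)/(1+z_0)$. The labels $H$, $P$, and $\phi$ refer to
hyperbolic distance, Euclidean distance in the Poincar\'e chart, and Euclidean
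distance in the chart $\phi$. As in \cite{lhwr}, Tangent-E uses the
logarithmic map at the normalized Lorentz mean of the design.

The lower bound in dimension three covers a much larger class. Given distinct
$u_1,\ldots,u_n\in\R^D$, call a weight matrix \emph{radial} if
\begin{equation*}
 |u_i-u_j|<|u_i-u_l|\quad\Longrightarrow\quad w_{ij}\geq w_{il}.
\end{equation*}
This includes nearest-neighbour weights and all nonincreasing kernels, with a
separate kernel and bandwidth at each target if desired. Kernel weights on a
configuration with repeated points are radial for a small perturbation of it,
so they are covered too.

A \emph{Euclidean local method} of dimension $D$ consists of one such
configuration and a candidate set $\cW$ of at most $\exp(n^{1/4})$ radial
matrices. Both may depend on the design and on auxiliary randomness, but not
on the coefficients or responses. The responses may be used in any way to
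select a member of $\cW$.

\section{The Estimator and Its Risk}
\label{sec:risk}

A \emph{field} is a list $\beta_1,\ldots,\beta_n$ with $\|\beta_i\|\leq1$.
No smoothness is assumed.

\begin{assumption}[Covariates and errors]
\label{ass:law}
The pairs $(x_i,\varepsilon_i)$ are independent, $\|x_i\|^2\leq3p$,
$M_i=\E(x_ix_i^\top)\succeq I_p$, $\E(\varepsilon_i\mid x_i)=0$, and
$\E(\varepsilon_i^2\mid x_i)\leq1$.
\end{assumption}

For a weight matrix $W$, the estimator in Equation~\eqref{eq:model} is
\begin{equation*}
 \widehat\beta_i=\Bigl(\sum_jw_{ij}x_jx_j^\top\Bigr)^{-1}\sum_jw_{ij}x_jY_j.
\end{equation*}
Each coordinate is clipped to $[-2,2]$, and the estimate is zero if the matrix
is singular. The loss, risk, and oracle nearest-neighbour risk are
\begin{equation*}
 L(W)=\frac1n\sum_i\|\widehat\beta_i-\beta_i\|^2,\qquad
 \cR(W)=\sup\E L(W),\qquad
 \cR_\delta=\min_{p\leq k\leq n}\cR(W_k^\delta).
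\end{equation*}
The supremum is over the laws in Assumption~\ref{ass:law}, with the design and
field held fixed. The loss is the square of the coefficient-recovery error
reported in \cite{lhwr}. Several lower bounds use the \emph{sign model}, in
which $p=1$, $x_i=1$, and the errors are independent uniform signs. In that
model $\widehat\beta=WY$.

The extent to which peers have different coefficients is measured by the
\emph{oscillation}
\begin{equation*}
 \omega(W)=\frac1n\sum_{i,j}w_{ij}\|\beta_i-\beta_j\|^2,
 \qquad \omega_k^\delta=\omega(W_k^\delta).
\end{equation*}
The \emph{bias--variance index} of the metric $\delta$ is
\begin{equation}
 \cI_\delta=\min_{1\leq k\leq n}\{\omega_k^\delta+1/k\}.
 \label{eq:index}
\end{equation}
For a Lipschitz field, $\omega_k^\delta$ is at most a multiple of the mean
squared $k$th-neighbour radius. Equation~\eqref{eq:index} therefore refines the
usual nearest-neighbour error bound. Throughout, $c$ and $C$ are positive
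constants that depend only on $p$ and may change between occurrences.

\begin{proposition}[Risk and oscillation]
\label{prop:risk}
Every weight matrix satisfies
$\cR(W)\leq C\{\omega(W)+n^{-1}\sum_{i,j}w_{ij}^2\}$. For every metric and
field,
\begin{equation}
 c\,\cI_\delta^2\leq\cR_\delta\leq C\,\cI_\delta.
 \label{eq:sandwich}
\end{equation}
\end{proposition}

Call a metric \emph{consistent} along a sequence of designs and fields if
$\cR_\delta\to0$. By Equation~\eqref{eq:sandwich}, this happens exactly when
$\cI_\delta\to0$.

\section{What Negative Curvature Can Gain}
\label{sec:theory}

\subsection{The hyperbolic plane}

\begin{theorem}[Square-root law]
\label{thm:root}
For every design in $\HH^2$, every field, and all integers $k\leq n$ and
$1\leq s\leq k/2$,
\begin{equation}
 \omega_s^P\leq C\Bigl(\frac ks\,\omega_k^H+\Lambda\,\frac sk\Bigr).
 \label{eq:transfer}
\end{equation}
Consequently,
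\begin{equation}
 \cR_P\leq C(\Lambda\,\cI_H)^{1/2}\leq C\Lambda^{1/2}\cR_H^{1/4}.
 \label{eq:root}
\end{equation}
\end{theorem}

The diameter of the design does not appear in Equation~\eqref{eq:root}. For
separated designs, Poincar\'e-E is consistent whenever LHWR is. When
$\Lambda=O(\log n)$, it converges at a polynomial rate whenever LHWR does.

The reason is a property of planar point sets. Apart from a fraction
$O(\Lambda s/k)$ of the pairs, a point and one of its $s$ Poincar\'e
neighbours share at least $s$ of their $k$ hyperbolic neighbours. The two
points may be far apart in $\HH^2$, but their common peers tie their
coefficients together.

\begin{theorem}[No chart has a better exponent]
\label{thm:sharp}
Let $p=1$ and fix $D$. For all sufficiently large $k$ and every chart
$\phi:\HH^2\to\R^D$, there are a separated design and a field with
\begin{equation*}
 \cI_H\leq\frac1k,\qquad \cR_\phi\geq\frac{c_D}{\sqrt k\,\log k},
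\end{equation*}
where $c_D>0$ depends only on $D$.
\end{theorem}

The exponent $1/2$ in Equation~\eqref{eq:root} is thus optimal, and the
Poincar\'e disk attains the best exponent available to any chart. The other
two natural comparisons fail entirely.

\begin{proposition}[Comparisons that fail]
\label{prop:fail}
Let $p=1$. For arbitrarily large $n$ there are separated designs in $\HH^2$ of
each of the following kinds.
\begin{enumerate}
\item[(a)] Some field has $\cI_P\leq2/n$ and $\cI_H\geq1/4$.
\item[(b)] For every Euclidean local method on the Tangent-E configuration,
some field has $\cI_H\leq2n^{-1/3}$ and, in the sign model,
$\E\min_{W\in\cW}L(W)\geq1/4-o(1)$.
\end{enumerate}
\end{proposition}

By part (a), Poincar\'e-E is consistent on strictly more separated problems
than LHWR. By part (b), Tangent-E can be inconsistent while both of the others
converge at polynomial rates.

\subsection{When the Euclidean representation is learned}

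The square-root loss comes from fixing the chart in advance.

\begin{theorem}[A line suffices for the plane]
\label{thm:line}
For every design in $\HH^2$ there is a randomized Euclidean local method of
dimension one with the following property. Its candidates $W_0,\ldots,W_Q$,
$Q=\lceil\log_2n\rceil$, are boxcar weights with fixed bandwidths, and every
field satisfies
\begin{equation*}
 \min_{0\leq q\leq Q}\E\,\cR(W_q)\leq C(\log n)^2\,\cI_H.
\end{equation*}
The expectation is over the randomization.
\end{theorem}

One representation serves all fields, and no spacing condition is needed. The
result also covers finite weighted trees without tied distances. After
rescaling, such a tree embeds in $\HH^2$ with distortion arbitrarily close to
one \cite{sarkar}, and hence with the same neighbour orders.

\subsection{Three or more dimensions}

\begin{theorem}[Separation from all Euclidean representations]
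\label{thm:three}
Let $d\geq3$ and $p=1$. For arbitrarily large $n$ there are a design in
$\HH^d$, of diameter $O(\log n)$, and a random field with values in
$\{-1,1\}$ such that the following hold.
\begin{enumerate}
\item[(a)] Every realization of the field has $\cI_H\leq6n^{-1/16}$, and
hence $\cR_H\leq Cn^{-1/16}$.
\item[(b)] In the sign model, every Euclidean local method of dimension
$D\leq c\log n/\log\log n$ has
\begin{equation}
 \E\min_{W\in\cW}L(W)\geq c.
 \label{eq:three}
\end{equation}
The expectation includes the random field.
\end{enumerate}
\end{theorem}

The minimum in Equation~\eqref{eq:three} is inside the expectation, so the
bound applies to cross-validation, AICc, and every other selection rule.

The design encodes two crossed classifications. At one neighbourhood size,
hyperbolic distance pools an observation with reference points for its row.
At a larger size it pools the observation mostly with reference points for its
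column. Three dimensions allow any pattern of rows and columns. A
low-dimensional Euclidean configuration, by contrast, splits into small,
nearly self-contained pieces. For a random pattern, such pieces cannot give
most observations many peers of both kinds.

\section{Choosing a Geometry}
\label{sec:choice}

The guidance in \cite{lhwr} treats Tangent-E as the simpler alternative to
LHWR and Poincar\'e-E only as an ablation. The worst-case results suggest three
amendments.

\begin{itemize}
\item In the plane, treat Poincar\'e-E as a candidate estimator. It has a
guarantee relative to LHWR that Tangent-E lacks, and it can succeed when hubs
crowd out the useful hyperbolic peers.
\item Include small neighbour counts in its search. The proof of
Theorem~\ref{thm:root} uses about $k(\cI_H/\Lambda)^{1/2}$ Poincar\'e
neighbours in place of $k$ hyperbolic ones.
\item In higher dimensions, keep the hyperbolic distances among the
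candidates. A single Euclidean reduction may lose peer groups that no
bandwidth can restore.
\end{itemize}

\section{Discussion}
\label{sec:discussion}

Exponential volume growth is already present in $\HH^2$, where
Theorem~\ref{thm:line} limits the gain in the error bound to logarithmic
factors. Volume growth and hierarchy therefore do not by themselves make
curvature necessary for local regression. The advantage in
Theorem~\ref{thm:three} comes from storing incompatible groupings at different
scales of one representation.

The results have several limits. The upper bounds concern boxcar weights and
oracle bandwidths, and the hyperbolic benchmark uses a common neighbour count.
They do not cover the bisquare kernel used in the experiments of \cite{lhwr}.
The exponent is sharp relative to $\cI_H$. Relative to $\cR_H$, we show only
that it lies between $1/4$ and $1/2$. Theorem~\ref{thm:three} uses a
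constructed design, and it concerns radial weights on one response-free
representation. It does not restrict supervised embeddings or a choice among
several representations. No attempt was made to optimize the constants or the
exponent $1/16$.

\section{Conclusion}

The value of hyperbolic distance for nearest-neighbour regression depends on
dimension. In the plane, the Poincar\'e disk retains the hyperbolic error bound
up to a square root, and a learned line retains it up to logarithms. From
dimension three onward, hyperbolic neighbourhoods can give consistent
estimates when no single low-dimensional Euclidean representation does.

\appendix
\numberwithin{equation}{section}

\section{Risk and Oscillation}
\label{app:risk}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
Fix $i$ and a vector $b$ with $\|b\|\leq1$, and put $v_i=\sum_jw_{ij}^2$. The
matrix $G=\sum_jw_{ij}x_jx_j^\top$ has $\E G\succeq I_p$ and
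$\E\|G-\E G\|_F^2\leq Cv_i$. Outside an event of probability $Cv_i$, therefore,
$G\succeq I_p/2$ and
\[
 \|\widehat\beta_i-b\|\leq2\Bigl\|\sum_jw_{ij}x_j(Y_j-x_j^\top b)\Bigr\|.
\]
The vectors $x_j(Y_j-x_j^\top b)$ are independent with bounded second moments,
and the estimator is bounded. Hence
\begin{equation}
 \E\|\widehat\beta_i-b\|^2\leq
 C\Bigl\{\Bigl\|\sum_jw_{ij}M_j(\beta_j-b)\Bigr\|^2+v_i\Bigr\}.
 \label{eq:basic}
\end{equation}
Taking $b=\beta_i$ and using Jensen's inequality proves the first assertion.
The upper bound in Equation~\eqref{eq:sandwich} follows. If the minimum in
Equation~\eqref{eq:index} occurs at $k<p$, that bound holds because the loss
is bounded.

For the lower bound, fix $k\geq p$ and write $\cR=\cR(W_k^\delta)$. Given
numbers $\lambda_j\in[1,3]$, let $x_j$ be $(p\lambda_j)^{1/2}$ times a uniformly
chosen coordinate vector, and let the errors be independent signs. Then
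$M_j=\lambda_jI_p$. When $\lambda_j\equiv1$, the matrix $G$ is nonsingular with
probability at least $p^{-p}$. On that event clipping is inactive, and each
coordinate of $\widehat\beta_i$ has conditional variance at least $1/(pk)$.
Thus $\cR\geq c/k$.

Let $\bar\beta_i$ be the $\lambda$-weighted mean of the field on
$N_k^\delta(i)$. Equation~\eqref{eq:basic} with $b=\bar\beta_i$ gives
\[
 n^{-1}\sum_i\|\bar\beta_i-\beta_i\|^2\leq2\cR+C/k\leq C\cR.
\]
Denote this mean by $\bar\beta_i^{(0)}$ when $\lambda_j\equiv1$, and by
$\bar\beta_i^{(a)}$ when $\lambda_j=2+\beta_{ja}$, for $1\leq a\leq p$. With
the latter choice, and with sums over $j\in N_k^\delta(i)$,
\[
 \frac1k\sum_j(\beta_{ja}-\beta_{ia})^2
 =\Bigl(\frac1k\sum_j\lambda_j\Bigr)(\bar\beta^{(a)}_{ia}-\beta_{ia})
  -\lambda_i(\bar\beta^{(0)}_{ia}-\beta_{ia}).
\]
Sum over $a$, average over $i$, and apply the Cauchy--Schwarz inequality. This
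gives $\omega_k^\delta+1/k\leq C\cR^{1/2}$, as required.
\end{proof}

The next lemma converts geometric information into a lower bound on loss.

\begin{lemma}[Random group effects]
\label{lem:groups}
Partition the observations into groups of size at most $n^{1/3}$, and let the
field be an independent uniform sign on each group. Let $\pi(W)$ be $n^{-1}$
times the sum of $w_{ij}$ over pairs in a common group, including $i=j$. Fix a
set $\cW$ of at most $\exp(n^{1/4})$ weight matrices. In the sign model, with
probability $1-o(1)$, all $W\in\cW$ satisfy
\[
 L(W)^{1/2}\geq\max\{1-\pi(W),\ \tr(W)/n\}-o(1).
\]
The $o(1)$ terms depend only on $n$.
\end{lemma}

\begin{proof}
Put $e=W(\beta+\varepsilon)-\beta$. Both $-\beta^\top e$ and
$\varepsilon^\top e$ are at most $nL(W)^{1/2}$. Their means are
$n\{1-\pi(W)\}$ and $\tr(W)$. Up to sign, their random terms are
$\beta^\top W\beta$, $\beta^\top W\varepsilon$, $\varepsilon^\top W\beta$,
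$\varepsilon^\top W\varepsilon$, and $\varepsilon^\top\beta$. Each is a
quadratic form in independent signs whose coefficients lie in $[0,n^{1/3}]$ and
sum to $n$. Its variance is therefore at most $2n^{4/3}$.

A polynomial of degree at most two in independent signs deviates from its mean
by more than $t$ standard deviations with probability at most $\exp(-t/3)$,
for $t\geq6$ \cite[Theorem~9.23]{odonnell}. Take $t=n^{0.3}$ and apply a union
bound.
\end{proof}

\section{Euclidean Counting Lemmas}
\label{app:count}

Let $X\subset\R^D$ be finite and $1\leq s\leq|X|$. For $z\in X$, let $r_z$ be
the distance to its $s$th nearest point of $X$, counting $z$ first. Let $E_z$
be the closed ball of radius $r_z$ about $z$. Fewer than $s$ points of $X$ are
at distance less than $r_z$ from $z$. Part (b) below is a variant of Stone's
cone argument \cite{stone}.

\begin{lemma}[Counting large balls]
\label{lem:count}
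Let $v\in\R^D$, $t>0$, and $0<\theta\leq1$.
\begin{enumerate}
\item[(a)] At most $(9/\theta)^Ds$ points have $|z-v|\leq t$ and
$r_z>\theta t$.
\item[(b)] At most $9^Ds$ points have $|z-v|>2t$ and $r_z\geq|z-v|-t$. This
also holds for $t=0$, so $v$ lies in at most $9^Ds$ balls $E_z$ with $z\ne v$.
\item[(c)] For fixed $D$, $\theta$, and $A\geq1$, there are $O(s)$ points with
$r_z>\theta|z-v|$ for which $E_z$ meets $\{w:t\leq|w-v|\leq At\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), cover the ball of radius $t$ by at most $(9/\theta)^D$ sets of
diameter at most $\theta t$. A set containing a counted point contains fewer
than $s$ points of $X$.

For (b), divide the unit directions from $v$ into at most $9^D$ classes of
diameter at most $1/2$. Let $z$ be the counted point farthest from $v$ in one
class. Every counted $z'$ in that class has
\[
 |z-z'|\leq|z-v|-|z'-v|/2<|z-v|-t\leq r_z.
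\]
The class therefore has fewer than $s$ counted points.

For (c), apply (b) to the points with $|z-v|>2At$. The others satisfy
$r_z>\theta|z-v|$ and $r_z\geq t-|z-v|$. Thus $r_z>\theta t/2$, and (a) applies.
\end{proof}

The following is a version of the separator property of nearest-neighbour
graphs \cite{miller}, with explicit dependence on dimension. The use of a
smallest ball follows Har-Peled \cite{harpeled}.

\begin{lemma}[Small pieces]
\label{lem:pieces}
There is a partition of $X$ into parts of size at most $(C_0D)^Ds$, with $C_0$
absolute, such that $X\cap E_z$ lies in the part containing $z$ for at least
three quarters of the points $z$.
\end{lemma}

\begin{proof}
Put $A=20D$ and $T=16(72A)^Ds$. While more than $T$ points remain, take a
smallest closed ball containing at least $T$ of them. Let it have centre $v$
and radius $t$, and let $\nu(u)$ count the remaining points within distance
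$u$ of $v$. Covering by balls of radius $t/2$ gives $\nu(2t)\leq9^DT$.

Divide $[t,2t]$ into $A$ intervals of half-length $\eta=t/(2A)$. Since
$(9/8)^{20}>9$, the midpoint $u$ of one of them satisfies
$\nu(u+\eta)\leq\frac98\nu(u-\eta)$. Remove the remaining points in the closed
ball $B$ of radius $u$ about $v$. They form a part $F$ with
$T\leq|F|\leq9^DT$.

At this step, mark each point $z$ that was present before the removal and
whose original ball $E_z$ meets both $B$ and its complement. At most
$\nu(u+\eta)-\nu(u-\eta)\leq|F|/8$ of these have $r_z\leq\eta$. By
Lemma~\ref{lem:count}(a), at most $(72A)^Ds$ of the others lie within $4t$ of
$v$. By part (b), at most $9^Ds$ lie farther away. Hence at most $|F|/4$ points
are marked.

The final remainder is one more part. If $z'\in X\cap E_z$ is separated from
$z$, then $z$ is marked when the first of the two is removed. This proves the
claim.
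\end{proof}

\section{Proof of the Square-Root Law}
\label{app:root}

Identify $\HH^2$ with the Poincar\'e disk and put $y(z)=1-|z|^2$. We use the
standard relations
\begin{equation}
\begin{gathered}
 \sinh^2\frac{\dH(z,w)}2=\frac{|z-w|^2}{y(z)y(w)},\\
 |y(z)-y(w)|\leq2|z-w|,\qquad
 \Bigl|\log\frac{y(z)}{y(w)}\Bigr|\leq\dH(z,w).
\end{gathered}
\label{eq:disk}
\end{equation}
Let $X$ be the design, with $r_z$ and $E_z$ as in Appendix~\ref{app:count}.

Let $U\subset X$ be a set of $m\geq2$ \emph{sites}, and write
$f(z)=\dH(z,U)$. Say that $w$ is \emph{visible} from $z$ if $\dH(z,w)<f(z)$.
Let $\Sigma$ be the set of points of $\HH^2$ with more than one nearest site.

In Lorentz coordinates, $\cosh\dH(z,u)/z_0$ is an affine function of the Klein
coordinates $(z_1,z_2)/z_0$. The Voronoi diagram of $U$ is therefore the
restriction of the minimization diagram of $m$ affine functions on the plane
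\cite{nielsen}. By Euler's formula, $\Sigma$ lies in at most $3m$ complete
geodesics. Let $\Xi$ be the set of their endpoints on the unit circle, and let
$\tau(z)$ be the Euclidean distance from $z$ to $\Xi$. Then $|\Xi|\leq6m$ and
\begin{equation}
 \tau(\sigma)\leq y(\sigma)\qquad(\sigma\in\Sigma).
 \label{eq:endpoint}
\end{equation}
To see this, let $\sigma$ lie on the geodesic with endpoints $\xi,\xi'$. A disk
automorphism taking $\sigma$ to zero makes these endpoints antipodal, which
gives $2|\sigma-\xi||\sigma-\xi'|=y(\sigma)|\xi-\xi'|$. Now use
$|\xi-\xi'|\leq2\max\{|\sigma-\xi|,|\sigma-\xi'|\}$.

\begin{lemma}[Pairs crossing a Voronoi boundary]
\label{lem:cross}
Call an ordered pair $(z,z')$ of design points \emph{bad} if $z'$ is one of the
$s$ Poincar\'e neighbours of $z$, the Euclidean segment $[z,z']$ meets
$\Sigma$, and fewer than $s$ design points are visible from both. There are at
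most $C\Lambda ms^2$ bad pairs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}(b), each design point belongs to $O(s)$ neighbour
pairs. It suffices to discard $O(\Lambda ms)$ points so that no bad pair has
two surviving endpoints. Discarding is only bookkeeping, and it changes neither
the neighbours nor visibility.

\emph{Step 1: dense regions.}
Suppose that $f(z)>0$ and $r_z\leq y(z)\min\{1,f(z)\}/10$. By
Equation~\eqref{eq:disk}, every $w\in E_z$ has $y(w)\geq0.8\,y(z)$ and
$\dH(z,w)<f(z)/4$. For $z',w\in E_z$ it follows that
$\dH(z',w)<f(z)/2<f(z')$. Thus all of $E_z$ is visible from $z$ and $z'$, and
no bad pair starts at $z$.

Discard the sites, and all $z$ with $0<f(z)<1$ and $r_z>y(z)f(z)/10$. To count
the latter, fix a nearest site $u$ and an integer $q\geq0$ with
$2^{-q-1}\leq f(z)<2^{-q}$. Equation~\eqref{eq:disk} gives
$|z-u|\leq C2^{-q}y(u)$ and $r_z>c2^{-q}y(u)$. By Lemma~\ref{lem:count}(a)
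there are $O(s)$ such points, and only $O(\Lambda)$ values of $q$ occur.

A surviving bad pair now has $r_z>y(z)/10$. For
$\sigma\in[z,z']\cap\Sigma$, Equation~\eqref{eq:endpoint} yields
\begin{equation}
 \tau(z)\leq r_z+y(\sigma)\leq3r_z+y(z)<13r_z.
 \label{eq:near}
\end{equation}

\emph{Step 2: critical scales.}
Order $\Xi$ by farthest-point traversal \cite{gonzalez}, so that each new point
is farthest from its predecessors. Let $b(\xi)$ be the distance from $\xi$ to
its predecessors, with $b=2$ for the first point. For $0<t\leq2$, the points
of $\Xi_t=\{\xi:b(\xi)\geq t\}$ are at least $t$ apart, and every point of
$\Xi$ is at distance less than $t$ from $\Xi_t$. Assign each $z$ satisfying
$\tau(z)<13r_z$ to a nearest point $\xi$ of $\Xi_{\tau(z)}$. Then
\begin{equation}
 |z-\xi|\leq2\tau(z)\leq2b(\xi),\qquad r_z>|z-\xi|/26.
 \label{eq:assigned}
\end{equation}

Put $S=\Xi\cup U$. For $\xi\in\Xi$ and an integer power of two $t\leq b(\xi)$,
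call $(\xi,t)$ \emph{critical} if $t>b(\xi)/2$, or if some $v\in S$ has
$t\leq|v-\xi|<2t$. We claim that there are $O(m)$ critical pairs.

There are $|\Xi|$ pairs of the first kind. For the second kind, traverse $S$ in
the same way, with insertion distances $b'$. The points $\xi$ and $v$ are
within $t/3$ of two distinct points having $b'\geq t/3$. The later of these,
say $w$, satisfies $t/3\leq b'(w)<3t$ and $|w-\xi|<3t$. A given $w$ admits
$O(1)$ values of $t$, and for each of them $O(1)$ points $\xi\in\Xi_t$. This
proves the claim.

\emph{Step 3: empty annuli.}
Let $M=128$. Discard a point $z$ assigned to $\xi$ if $E_z$ contains $\xi$, or
if it meets $\{w:t/M\leq|w-\xi|\leq4Mt\}$ for some critical pair $(\xi,t)$. By
Equation~\eqref{eq:assigned} and Lemma~\ref{lem:count}(b,c), this discards
$O(ms)$ points.

For each $\xi$, remove the corresponding intervals $[t/M,4Mt]$ from
$(0,2b(\xi)]$. What remains consists of open intervals $(a,a')$ with
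$a'\leq b(\xi)/M\leq2/M$. There are $O(m)$ such intervals over all $\xi$. For
a surviving bad pair, the connected set $E_z$ lies in one of the annuli
\[
 \mathcal A=\{w:a<t_w<a'\},\qquad t_w=|w-\xi|,
\]
where $\xi$ is the point assigned to $z$. By the definition of a critical
pair, every $v\in S$ is either \emph{inner}, with $t_v\leq a/M$, or
\emph{outer}, with $t_v\geq Ma'$. It remains to discard $O(s)$ points for each
annulus, so fix one.

\emph{Step 4: one endpoint is central.}
Call a design point $w\in\mathcal A$ \emph{central} if $y(w)\geq t_w/4$.
Consider a surviving bad pair belonging to $\mathcal A$, and let
$\sigma=(1-\lambda)z+\lambda z'\in\Sigma$ with $0\leq\lambda\leq1$. Put
$\bar t=(1-\lambda)t_z+\lambda t_{z'}$.

Since $\xi\notin E_z$, we have $|z-z'|<t_z$. The vectors $z-\xi$ and $z'-\xi$
therefore make an acute angle, and $t_\sigma\geq\bar t/\sqrt2$. Every point of
$\Xi$ is inner or outer, so $\tau(\sigma)\geq t_\sigma/2$.
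Equation~\eqref{eq:endpoint} then gives $y(\sigma)\geq\bar t/(2\sqrt2)$. If
neither endpoint were central, we would have
\[
 y(\sigma)=(1-\lambda)y(z)+\lambda y(z')+\lambda(1-\lambda)|z-z'|^2
 \leq\Bigl(\frac14+\frac2M\Bigr)\bar t<\frac{\bar t}{2\sqrt2}.
\]
Hence $z$ or $z'$ is central.

\emph{Step 5: central points are visible.}
By Equation~\eqref{eq:disk}, $w$ is visible from $v$ exactly when
\[
 \frac{|v-w|^2}{y(w)}<\Phi(v):=\min_{u\in U}\frac{|v-u|^2}{y(u)}.
\]
Let $v\in\mathcal A$ be a design point. Every site has $y(u)\leq2t_u$. An outer
site has $|v-u|\geq t_u/2$, and an inner site has $|v-u|\geq t_v/2$. It follows
that
\[
 \Phi(v)\geq16\min\{a',\,t_v^2/a\}.
\]
If $a=0$, there are no inner sites and the second term is read as infinity. A
central point $w$ satisfies
\[
 |v-w|^2/y(w)\leq16\max\{t_v,t_w\}^2/t_w.
\]
Set $t_*=\sqrt{aa'}$. The last two displays show that a central $w$ is visible
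from $v$ whenever
\begin{equation}
 t_*\leq t_v\leq t_w\qquad\text{or}\qquad t_w\leq t_v\leq t_*.
 \label{eq:visible}
\end{equation}

Among the central points with $t_w\geq t_*$, let $V_+$ consist of the $s$ with
largest $t_w$. Among those with $t_w\leq t_*$, let $V_-$ consist of the $s$
with smallest $t_w$. In either case take all of them if there are fewer than
$s$. Put $t_+=\min_{V_+}t_w$ and $t_-=\max_{V_-}t_w$ when these sets are
nonempty. Discard $V_+\cup V_-$. Also discard each $z$ assigned to $\xi$ for
which $E_z$ meets a circle about $\xi$ of radius $t_*$, $t_+$, or $t_-$. By
Lemma~\ref{lem:count}(b,c), these are $O(s)$ points.

Suppose that a bad pair belonging to $\mathcal A$ still survives, and that
$t_z>t_*$. Then $t_{z'}>t_*$ as well. The central endpoint is not in $V_+$, so
$|V_+|=s$ and that endpoint is within distance $t_+$ of $\xi$. Because $E_z$
avoids the circle of radius $t_+$, both $t_z$ and $t_{z'}$ are less than
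$t_+$. By Equation~\eqref{eq:visible}, all $s$ points of $V_+$ are visible from
both endpoints, a contradiction. If $t_z<t_*$, the same argument applies with
$V_-$ and the inequalities reversed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
We use random sampling in the manner of Clarkson and Shor \cite{clarkson}. Call
$(i,j)$ \emph{exceptional} if $j\in N_s^P(i)$ and
$|N_k^H(i)\cap N_k^H(j)|<s$. Put each design point in $U$ independently with
probability $1/k$. For an exceptional pair, consider the event that $U$ misses
$N_k^H(i)\cap N_k^H(j)$ and meets both set differences. Since $s\leq k/2$, its
probability is at least $\frac12(1-e^{-1/2})^2>1/18$.

On this event, $z_i$ has a nearest site in $N_k^H(i)\setminus N_k^H(j)$, and
$z_j$ has one in the opposite difference. The nearest site is locally constant
off $\Sigma$, so $[z_i,z_j]$ meets $\Sigma$. Every design point visible from
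both endpoints belongs to $N_k^H(i)\cap N_k^H(j)$. Hence the pair is bad.

Taking expectations in Lemma~\ref{lem:cross} shows that there are at most
$C\Lambda ns^2/k$ exceptional pairs. They contribute at most $C\Lambda s/k$ to
$\omega_s^P$.

Let $o_i=k^{-1}\sum_{l\in N_k^H(i)}\|\beta_i-\beta_l\|^2$. For any other
neighbour pair, averaging over $s$ common hyperbolic neighbours gives
\[
 \|\beta_i-\beta_j\|^2\leq(2k/s)(o_i+o_j).
\]
Each index occurs in $O(s)$ pairs, so these pairs contribute at most
$C(k/s)\omega_k^H$. This proves Equation~\eqref{eq:transfer}.

Let $k$ attain $\cI_H$. If $\Lambda\cI_H\geq1/16$, the first inequality in
Equation~\eqref{eq:root} holds because the loss is bounded. Otherwise $k>16$,
and $s=\lceil k(\cI_H/\Lambda)^{1/2}\rceil$ is at most $k/2$. Since
$\omega_k^H$ and $1/k$ are at most $\cI_H$, Equation~\eqref{eq:transfer} gives
$\omega_s^P+1/s\leq C(\Lambda\cI_H)^{1/2}$. Proposition~\ref{prop:risk}
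completes the proof.
\end{proof}

\section{Proofs of the Planar Lower Bounds}
\label{app:lower}

In geodesic polar coordinates,
\begin{equation}
 \cosh\dH=\cosh(r-r')+\sinh r\sinh r'\{1-\cos(\theta-\theta')\}.
 \label{eq:cosines}
\end{equation}
We use the following placement twice. Fix finitely many distinct angles. Put
\emph{hub points} at some of them, at a radius $r$ large enough to make these
points separated. Put \emph{leaves} at the others, at a radius $r'\gg r$.
Distances between leaves are $2r'-O(1)$ as $r'\to\infty$, and leaf--hub
distances lie in $[r'-r,r'+r]$. For large $r'$ the design is therefore
separated. Apart from itself, each point has all hub points ahead of all
leaves in its neighbour order, and it ranks the hub points by angular distance.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $N=\lceil1200\cdot9^Dk\log^2k\rceil$, and measure angles in units of
$1/(10N)$. Place leaves at angles $1,\ldots,N$, and index them by these
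angles. For each of the $3N$ half-integers $a\in(-N,2N)$, prepare a hub $H_a$
of $k$ points with angles within $1/10$ of $a$.

Draw a threshold $t$ uniformly from $\{1/2,\ldots,N-1/2\}$, and independently
draw $g$ uniformly from $\{1,\ldots,N\}$. The design consists of the leaves and
the two hubs $H_{t-g}$ and $H_{t+g}$, so $n=N+2k$. The field is $-1$ at angles
below $t$ and $1$ above it. Every point is nearer to the whole hub on its own
side than to any point of the other. Thus $\omega_k^H=0$ and $\cI_H\leq1/k$.

Consider the powers of two $s\in[200\sqrt N,N]$, of which there are at most
$\log N$. Fix one. Let $U_q$ be the $s$ leaves nearest to leaf $q$ in the chart
$\phi$, and let $E_q$ be the smallest closed ball about $\phi(z_q)$ containing
their images. Neither depends on $(t,g)$.

Say that $H_a$ \emph{crowds} $q$ if $E_q$ contains more than $s$ points of
$\phi(H_a)$. By Lemma~\ref{lem:count}(b), each hub crowds at most $9^Dk$
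leaves. Call $q$ \emph{heavy} if more than $N/(10\log N)$ hubs crowd it. For
large $k$, the number of heavy leaves is at most
$30\cdot9^Dk\log N\leq N/(10\log N)$.

At least $s/2$ leaves $q'\in U_q$ have $|q'-q|\geq s/4$. At least $s/4$ of
these lie on one side of $q$, and we say that $q$ \emph{leans} to that side. A
\emph{witness} for $t$ is a leaf $q$ that is not heavy, has $|q-t|<s/4$, and
leans towards $t$. For a witness, at least $s/4$ members of $U_q$ lie across
the threshold.

Divide the possible thresholds into at most $5N/s$ runs, each of at most $s/4$
consecutive values. If $t<t'$ lie in one run, every leaf between them is heavy
or is a witness for one of them. Apply this to the two extreme thresholds of
the run that have fewer than $\sqrt N$ witnesses. The run has at most
$1+2\sqrt N$ such thresholds, plus the number of heavy leaves between those
extremes. Hence
\[
 \Pr(t\text{ has fewer than }\sqrt N\text{ witnesses})
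 \leq\frac{15\sqrt N}s+\frac1{10\log N}.
\]
Given $t$, each witness is crowded by one of $H_{t\pm g}$ with probability at
most $1/(10\log N)$. By Markov's inequality, more than half of the witnesses
are crowded with probability at most $1/(5\log N)$.

These failure probabilities, summed over $s$, total at most $0.15+0.1+0.2<1$.
Fix $(t,g)$ for which every $s$ has at least $\sqrt N/2$ uncrowded witnesses.

Now use $\ell$ neighbours in the sign model. If $\ell<1200\sqrt N$, the
variance $1/\ell$ is at least $cN^{-1/2}$. Otherwise take the power of two
$s\in(\ell/6,\ell/3]$. For an uncrowded witness, $E_q$ contains at most $3s$
design points, so $U_q\subset N_\ell^\phi(q)$. At least a fraction $1/24$ of
its neighbours have the opposite sign, and its absolute bias is at least
$1/12$. The risk is again at least $cN^{-1/2}$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
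For (a), take $n/2$ hub points with angles in $[0,1/10]$ and $n/2$ leaves with
angles in $[\pi,\pi+1/10]$. Let the field be zero on the hub and one on the
leaves. Then $\omega_{n/2}^P=0$. For every $k\geq2$, at least half of the
hyperbolic neighbours of each leaf are hub points, so $\omega_k^H\geq1/4$.

For (b), take the $k^2$ rays with angles $ar^{-2}$, $1\leq a\leq k^2$, and
their opposite rays. On each ray put points at radii $r+1,\ldots,r+k$. Then
$n=2k^3$, and the normalized Lorentz mean is the origin. Fix $k$ and take $r$
large. By Equation~\eqref{eq:cosines}, distances between points on different
rays exceed $k$. The design is separated, and any field that is constant on
rays has $\omega_k^H=0$.

In the tangent plane, each point has $k^2$ points of the same radius at
distance less than one. The other points of its own ray are at distance at
least one, so a radial matrix gives each of them weight at most $k^{-2}$.
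Taking the rays as groups gives $\pi(W)\leq\tr(W)/n+1/k$. By
Lemma~\ref{lem:groups}, $\E\min_{W\in\cW}L(W)\geq1/4-o(1)$ on average over the
group signs. It therefore holds for some choice of signs.
\end{proof}

\section{Proof for the Learned Line}
\label{app:line}

The construction records nearest sites along a random permutation, a device
used for least-element lists and tree embeddings \cite{cohen,frt}. We need the
following theorem of Kaplan, Ramos, and Sharir \cite{kaplan}. Insert $t$ affine
functions on $\R^2$, in general position, in uniformly random order. Then the
overlay of the minimization diagrams of all $t$ prefixes has expected
combinatorial complexity $O\{t\log(2t)\}$.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Draw a uniform permutation of the indices, and let $t_q=\min\{2^q,n\}$. Among
its first $t_q$ entries, let $c_q(i)$ be the one nearest to $i$ in hyperbolic
distance, with ties broken by index. Define
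\[
 u_i=\sum_{q=0}^Qc_q(i)(4n)^{-q}.
\]
Put $i$ and $j$ in the same \emph{$q$-cell} if $c_l(i)=c_l(j)$ for all
$l\leq q$. Within a $q$-cell, $|u_i-u_j|\leq\frac13(4n)^{-q}$. Between
different $q$-cells, $|u_i-u_j|\geq\frac23(4n)^{-q}$. The $u_i$ are distinct
because $c_Q(i)=i$. The boxcar matrix $W_q$ with bandwidth $\frac12(4n)^{-q}$
averages over $q$-cells.

Represent the design points by their affine functions in Klein coordinates, as
in Appendix~\ref{app:root}. Add $j\eta$ to the $j$th function, with $\eta>0$
small, and then make a much smaller generic perturbation. At each design point
the values are now distinct and follow its neighbour order. Design points in
one face of the overlay for the first $t_q$ insertions lie in the same
$q$-cell. Conditional on the set of these $t_q$ sites, their order is uniform.
The cited theorem gives
\[
 \E\sum_{i,j}(W_q)_{ij}^2=\E(\text{number of $q$-cells})\leq Ct_q\log n.
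\]

Since $c_q$ is constant on each cell, and the cell mean minimizes squared
deviations,
\[
 \omega(W_q)\leq\frac2n\sum_i\|\beta_i-\beta_{c_q(i)}\|^2.
\]
Given $k\geq2$, take the least $q$ with $t_q\geq(n/k)\log k$. Then
$t_q\leq2(n/k)\log k$, and
\[
 \Pr\{c_q(i)=j\}\leq t_q/n,\qquad
 \Pr\{c_q(i)\notin N_k^H(i)\}\leq(1-k/n)^{t_q}\leq1/k.
\]
Thus $\E\omega(W_q)\leq4\omega_k^H\log k+8/k$. Proposition~\ref{prop:risk}
gives $\E\cR(W_q)\leq C(\log n)^2(\omega_k^H+1/k)$. For $k=1$ this bound holds
because the loss is bounded. Minimizing over $k$ finishes the proof.
\end{proof}

\section{Proof of the Separation in Dimension Three}
\label{app:three}

It suffices to work in $\HH^3$, which embeds isometrically in $\HH^d$. Let $k$
be a large integer and put $m=k^{13}$. The construction in Step 2 is a
hyperbolic counterpart of the weighted Voronoi diagrams of quadratic size found
by Aurenhammer and Edelsbrunner \cite{aurenhammer}.

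\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Step 1: a pattern of rows and columns.}
There is a bipartite graph with $m$ rows and $m$ columns such that all degrees
lie in $[k^3/2,2k^3]$, and every set of $v\leq2k^6$ vertices spans at most
$2v$ edges.

To obtain it, include each edge independently with probability $k^{-10}$.
Chernoff's bound gives the degree condition with probability $1-o(1)$. The
probability that the second condition fails is at most
\[
 \sum_{v=1}^{2k^6}\binom{2m}v\binom{v^2}{2v}k^{-20v}
 \leq\sum_{v=1}^{2k^6}\Bigl(\frac{e^3mv}{2k^{20}}\Bigr)^v
 \leq\sum_{v\geq1}(e^3/k)^v=o(1).
\]
Fix such a graph. It has $N\in[k^{16}/2,2k^{16}]$ edges.

\emph{Step 2: the design.}
Use the coordinates
\[
 z(r,s,\theta)=(\cosh r\cosh s,\ \cosh r\sinh s,\
 \sinh r\cos\theta,\ \sinh r\sin\theta).
\]
The point $z(r,s,\theta)$ ranks the points $z(r',s',\theta')$ by the
\emph{score}
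\begin{equation}
 \frac{\cosh\dH}{\cosh r}
 =\cosh r'\cosh(s-s')-\tanh r\sinh r'\cos(\theta-\theta').
 \label{eq:score}
\end{equation}
Let $r_0=2\log m$, $r_1=7\log m$, and $\eta=m^{-6}/4$. For $1\leq a,b\leq m$,
put $s_a=a/m^3$ and $\theta_b=2\pi b/m$. The centre of row $a$ is $z(0,s_a,0)$,
and the centre of column $b$ is $z(r_0,0,\theta_b)$.

The function $\psi\mapsto\cosh r_0\cosh s_a-\sinh r_0\cos\psi$ is $o(1)$ at
zero and $\pi^2/4+o(1)>2$ at $\pi/m$, uniformly in $a$. It therefore equals
$1+\eta$ at some $\psi_a\in(0,\pi/m)$. For every edge $(a,b)$, place a
\emph{leaf} at $z(r_1,s_a,\theta_b+\psi_a)$.

Replacing $\tanh r_1$ by one changes the score of any centre by $O(m^{-12})$.
Up to this error, the leaf $(a,b)$ gives score $1$ to its row centre and
$1+\eta$ to its column centre. It gives at least $1+2\eta$ to the other row
centres, and more than $2$ to the other column centres. By
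Equation~\eqref{eq:score}, every other leaf has score at least
$m^{-6}\cosh(r_1)/2\geq m/4$.

Replace each row centre by a hub of $k$ distinct points, and each column centre
by a hub of $k^2$ distinct points, all within $m^{-7}$ of the centre. Scores
change by factors $1+O(m^{-7})$. The neighbours of a leaf, after itself, are
therefore its row hub, then its column hub, and then everything else. Each hub
point has its own hub first. The design has diameter $O(\log m)$ and at most
$2k^{15}$ hub points, so $n=N\{1+O(1/k)\}\leq3k^{16}$.

\emph{Step 3: the fields.}
In the \emph{row grouping}, the leaves of a row and its hub form one group, and
each column hub is a separate group. The \emph{column grouping} exchanges these
roles. All groups have size at most $3k^3\leq n^{1/3}$. Choose one of the two
groupings with equal probability, and give its groups independent uniform
signs.

A row field has $\omega_k^H=0$. For a column field, only $k$ of the $k^2$
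neighbours of a leaf lie outside its group, and no neighbour of a column-hub
point does. Hence $\omega_{k^2}^H\leq4/k+4mk/n$. In both cases
$\cI_H\leq5/k\leq6n^{-1/16}$, which proves (a).

\emph{Step 4: Euclidean neighbourhoods.}
Fix a Euclidean local method and condition on its auxiliary randomness. If the
constant in the dimension bound is small enough, then $(C_0D)^D\leq k^2$ and
$9^D\log n=o(k)$. Apply Lemma~\ref{lem:pieces} to the images of the leaves,
with $s=k^4$. The parts have size at most $k^6$. At least $3N/4$ leaves are
\emph{intact}, meaning that all leaves in their ball $E_z$ lie in their own
part.

Regard a part $F$ as a set of edges. Fewer than $|F|/4$ vertices have degree
above eight in $F$. By Step 1, these vertices span at most $|F|/2$ edges. Thus
at least half of the leaves in $F$ have a row or a column containing at most
eight leaves of $F$.

At least $N/4$ leaves have this property and are intact. For one of the two
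groupings, therefore, there is a set $A$ of at least $N/8$ leaves whose balls
contain at most eight leaves of their own group. This grouping and the set $A$
depend only on the configuration.

Let $W$ be radial, and let $h_i$ be the total weight that leaf $i$ gives to hub
points. No weight in row $i$ exceeds $w_{ii}$, and a leaf outside the ball of
$i$ has weight at most $k^{-4}$. The weight that $i\in A$ gives to its own
group is therefore at most
\begin{equation}
 8w_{ii}+2/k+h_i.
 \label{eq:own}
\end{equation}

Fix a hub point $j$, and let $\nu_i\geq1$ count the leaves strictly nearer to
leaf $i$ than $j$ is. Then $w_{ij}\leq1/\nu_i$. By Lemma~\ref{lem:count}(b), at
most $9^Ds'$ leaves have $\nu_i<s'$, for every positive integer $s'$. Summing
over dyadic ranges of $\nu_i$, and then over hub points, gives
\[
 \sum_{\text{leaves }i}h_i\leq Ck^{15}9^D\log n=o(n).
\]

\emph{Step 5: the loss.}
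Summing Equation~\eqref{eq:own} over $A$ shows that, uniformly over radial $W$,
\[
 1-\pi(W)\geq\frac18-\frac{8\tr(W)}n-o(1).
\]
Hence $\max\{1-\pi(W),\tr(W)/n\}\geq1/72-o(1)$. The grouping found in Step 4 is
drawn with probability $1/2$. Lemma~\ref{lem:groups} now gives
\[
 \E\min_{W\in\cW}L(W)\geq\tfrac12\cdot72^{-2}-o(1),
\]
which proves (b).
\end{proof}

\end{document}
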